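\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\HUC}{HUC}
\DeclareMathOperator{\UC}{UC}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nc}{N_{\mathrm{cand}}}

\title{The Quartic Sample Cost of Boosting\\for Hierarchical Utility Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Utility Calibration (HUC) audits a utility forecast separately at each internal node of a label tree. Estimating HUC to accuracy $\eps$ takes about $\eps^{-2}$ samples, but the guarantee for its correction algorithm, HUC-Boost, requires $\widetilde O(D\eps^{-4})$, where $D$ bounds the initial log loss. We show that this rate cannot be improved. With five leaves, one linear utility, and no subgroups, HUC-Boost needs $\Omega(D\eps^{-4})$ samples when it selects the most violated interval. For general utilities, the same bound holds for fixed steps under every selection rule, and for polynomially large utility classes we match the upper bound up to a constant factor. The adaptive step used in practice admits no sample bound independent of the number of leaves: at arbitrarily large sample sizes, one update for one linear utility can raise HUC from below $\eps$ to $0.4$. The same example shows that the guarantee for two-stage HUC-Boost fails without its random perturbation.
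\end{abstract}

\section{Introduction}

A multiclass probability forecast is often used through a single number, the utility that it predicts. Utility Calibration (UC) tests whether this number is unbiased on every interval of its values \citep{Hegazy}. When the labels form a tree, \citet{FHT} decompose the utility residual into contributions of the internal nodes and audit each contribution separately. They call the resulting criterion Hierarchical Utility Calibration (HUC). Their algorithm, HUC-Boost, repeatedly finds a violated node and interval and changes the branch probabilities there.

There is a gap between their guarantees for auditing and for correction. A fixed predictor can be audited with about $\eps^{-2}$ samples. HUC-Boost reuses one sample for up to $O(D/\eps^2)$ updates, and its analysis counts all predictors reachable in that many updates, which leads to $\widetilde O(D/\eps^4)$ samples. This count looks wasteful. With a single linear utility on a small tree, the algorithm only chooses among a few nodes and intervals of a line, and each choice must correct a substantial violation.

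The analysis also has two restrictions. It assumes a fixed step size, although the main experimental method computes its step from the data. In addition, an initial predictor fitted on the calibration sample must be randomly perturbed before boosting starts. It has been unclear whether the rate and these restrictions come from the proof or from the algorithm.

We show that all three come from the algorithm. In each of our constructions the base predictor already has HUC at most $\eps$, and recalibration creates the error. The paper makes three contributions.
\begin{enumerate}
\item \textbf{A quartic lower bound on five leaves.} For one fixed payoff vector and the most violated interval, both step rules can return error of order $\sqrt D/(\eps\sqrt n)$ from $n$ samples (Theorem~\ref{thm:linear}).
\item \textbf{Tightness for every selection rule.} For general utilities, no way of choosing among violated candidates improves the fixed-step rate. For polynomially large classes, the sample complexity is $\Theta(D\eps^{-4}\log \Nc)$, where $\Nc$ counts the audited utility--node pairs (Theorem~\ref{thm:every} and Corollary~\ref{cor:tight}).
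\item \textbf{Failure without the two restrictions.} The guarantee is false for the adaptive step and for an unperturbed learned initializer, even with one linear utility (Theorem~\ref{thm:adaptive} and Corollary~\ref{cor:perturb}).
\end{enumerate}

\section{Preliminaries and a Source of Overfitting}

\subsection{HUC and Empirical HUC-Boost}

We recall the setting of \citet{FHT}, with the whole population as the only subgroup. Let $X$ be an input and $Y$ a leaf of a finite tree with root $\rho$. An internal node $v$ has children $v_j$ and descendant leaves $\mathcal Y_v$. A utility is a function $u(p,y)\in[-1,1]$ of a prediction and a label. It is \emph{linear} if $u(p,y)=b_y$ for a fixed payoff vector $b$.

For a strictly positive prediction $p$, let $q_{v,j}(p):=p(\mathcal Y_{v_j})/p(\mathcal Y_v)$, and let $\mu_{u,v}(p)$ be the $p$-mean of $u(p,\cdot)$ conditional on $\mathcal Y_v$. We call $\mu_u:=\mu_{u,\rho}$ the \emph{score}. The \emph{contribution} of node $v$ is
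\[
d_{u,v}(p,y):=\mu_{u,v_j}(p)-\mu_{u,v}(p)\quad\text{if }y\in\mathcal Y_{v_j},
\qquad d_{u,v}(p,y):=0\quad\text{if }y\notin\mathcal Y_v.
\]
The contributions sum to $u(p,y)-\mu_u(p)$. For a predictor $f$, a utility $u$ in a finite class, and an interval $I$, set
\[
\Gamma_{u,I,v}(f):=\E\bigl[\one\{\mu_u(f(X))\in I\}\,d_{u,v}(f(X),Y)\bigr].
\]
Then $\HUC(f):=\sup_{u,I,v}|\Gamma_{u,I,v}(f)|$ and $\UC(f):=\sup_{u,I}|\sum_v\Gamma_{u,I,v}(f)|$. Let $\Nc$ count the pairs $(u,v)$ with $d_{u,v}\not\equiv0$. A hat denotes the empirical version on an i.i.d.\ sample $S$ of size $n$.

\paragraph{The algorithm.}
Fix the threshold $\tau:=3\eps/4$, and call $(u,I,v)$ \emph{violated} if $|\widehat\Gamma_{u,I,v}|>\tau$. Starting from a positive predictor $f_0$, HUC-Boost \citep[Algorithm~3]{FHT} selects a violated candidate. At every input with score in $I$ and current prediction $p$, it replaces the branch probabilities at $v$ by
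\begin{equation}
q^+_{v,j}\ \propto\ q_{v,j}(p)\exp\{\alpha\,\mu_{u,v_j}(p)\}.
\label{eq:update}
\end{equation}
All other branch probabilities are retained. When no candidate is violated, it returns the current predictor $\widehat f$. The \emph{fixed step} is $\alpha=\operatorname{sgn}(\widehat\Gamma)\,\eps/2$. The \emph{adaptive step} is $\alpha=\widehat\Gamma/\widehat\Lambda$, where
\[
\widehat\Lambda:=\tfrac14\,\Eh\Bigl[\one\{\mu_u\in I,\ Y\in\mathcal Y_v\}\bigl(\max_j\mu_{u,v_j}-\min_j\mu_{u,v_j}\bigr)^2\Bigr]
\]
and all means are evaluated at the current prediction for $X$.

A \emph{run} is any sequence of permitted selections. It is \emph{greedy} if each selected interval maximizes $|\widehat\Gamma_{u,I,v}|$ for the selected pair $(u,v)$, as in the exact scan of \citet[Algorithm~2]{FHT}. The order of the pairs and the tie-breaking are arbitrary.

\paragraph{The known guarantee.}
An \emph{instance} consists of a tree, a utility class, a distribution, and $f_0$. It is \emph{$D$-bounded} if $f_0(X)_Y\ge e^{-D}$ almost surely. On such an instance, with probability at least $1-\delta$, every fixed-step run satisfies
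\begin{equation}
\HUC(\widehat f)\le\frac{3\eps}4+4\sqrt{\frac2n\Bigl[\bigl(\lceil4D/\eps^2\rceil+1\bigr)\log\bigl(2\Nc(2n+1)^2\bigr)+\log\frac1\delta\Bigr]}
\label{eq:upper}
\end{equation}
\citep[Theorem~H.1 and Lemma~H.9]{FHT}. This bound does not involve the number of leaves.

\subsection{Equal Scores Can Move at Different Speeds}
\label{sec:idea}

Consider root updates for a linear utility. They leave the means $m_j$ of the root's children unchanged. Hence an input $x$ with initial root probabilities $q_j$, after steps totaling $A$, has score
\begin{equation}
\mu_x(A)=\frac{\sum_jq_jm_je^{Am_j}}{\sum_jq_je^{Am_j}}.
\label{eq:tilt}
\end{equation}
The derivatives $\mu_x'$ and $\mu_x''$ are the variance and third central moment of $m_j$ under the updated probabilities. In particular, $\mu_x'\ge0$ and $|\mu_x''|\le2$.

On a tree, the $m_j$ depend on $x$ through the lower branches. Inputs with nearly equal scores can therefore move at very different speeds. We use one slow input, the \emph{head}, which sustains a violation for $\Omega(D/\eps^2)$ updates while its score crosses a window of width $O(\eps)$. In this window we place many light, fast \emph{cells}.

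The maximizing interval contains the head. It also contains the next cell exactly when that cell's sampling noise increases the violation. One update then ejects the cell from the window. After $T$ cells, the ejected ones fill a score interval selected by their noise, with a generalization gap of order $\sqrt{T/n}$. We choose their label bias so that this noise cancels it in the sample. The resulting violation at a lower node then escapes the empirical audit.

\section{Lower Bounds for HUC-Boost}

Throughout, $c,C,\eps_0>0$ are absolute constants, $0<\eps\le\eps_0$, and $D\ge12$. An instance may depend on $(\eps,D,n)$, but not on the sample.

\subsection{One Linear Utility on Five Leaves}

Let the root have three children: a leaf $o$ and two internal nodes $a,w$. The leaf $o$ has payoff $-1$. Each of $a,w$ has two leaves, with payoffs $-1$ and $+1$. This linear utility is the only one audited.

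\begin{theorem}[Quartic lower bound for a linear utility]
\label{thm:linear}
For every $n\ge C/\eps^2$, there is a $D$-bounded instance with this tree and utility such that $\HUC(f_0)\le\eps$ and the following holds with probability at least $0.9$. Every greedy run, with the fixed step or with the adaptive step, terminates with
\[
\min\{\HUC(\widehat f),\UC(\widehat f)\}\ \ge\ c\,\min\Bigl\{\frac{\sqrt D}{\eps\sqrt n},\ \frac1{\sqrt{\log n}}\Bigr\}.
\]
\end{theorem}

See Appendix~\ref{app:linear} for the proof. The bound matches the statistical term of Eq.~\eqref{eq:upper}, truncated at one, within a factor $O(\sqrt{\log n})$. For $D\le1/\eps$, say, it shows that $\Omega(D/\eps^4)$ samples are needed to guarantee error $\eps$.

The calibration task itself is much cheaper. Each contribution has $p$-mean zero, so a constant prediction $p$ has HUC at most $2\|p-\operatorname{law}(Y)\|_1$. On five leaves, $O(\eps^{-2})$ samples make this at most $\eps$.

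\subsection{Every Selection Rule}

One might try to avoid Theorem~\ref{thm:linear} by rounding the interval endpoints or choosing a violation at random. For general utilities, neither helps.

\begin{theorem}[Lower bound for all runs]
\label{thm:every}
In each case below, there is a $D$-bounded instance on a three-leaf binary tree with $\HUC(f_0)\le\eps$ such that, with probability at least $0.9$, every fixed-step run satisfies the stated bound.
\begin{enumerate}
\item[(a)] For $n\ge100$, with one utility: $\HUC(\widehat f)\ge c\min\{1,\sqrt D/(\eps\sqrt n)\}$.
\item[(b)] For integers $k\ge64\log(3D/\eps^2)$ and $n\ge kD/\eps^2$, with $\Nc\le2^k$: $\HUC(\widehat f)\ge c\sqrt{kD}/(\eps\sqrt n)$.
\end{enumerate}
\end{theorem}

Because all runs fail on the same event, the theorem covers randomized selection rules and rules that know the distribution. Its proof makes HUC-Boost simulate an arbitrary adaptive sequence of sign queries to the sample.

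For a given selection rule, let $n^\star(\eps,D,N)$ be the least $n_0$ with the following property. For all $n\ge n_0$ and all $D$-bounded instances with $\Nc\le N$, fixed-step HUC-Boost returns $\HUC(\widehat f)\le\eps$ with probability at least $1/2$.

\begin{corollary}[Sample complexity]
\label{cor:tight}
For every selection rule and $N\ge2$,
\[
\Omega(D\eps^{-4})\le n^\star(\eps,D,N)\le O\bigl(D\eps^{-4}\log(ND/\eps)\bigr).
\]
If $N\ge(D/\eps)^C$, then $n^\star(\eps,D,N)=\Theta(D\eps^{-4}\log N)$. Moreover, for $n\ge\max\{100,D\}$ and every choice of $\eps\le\eps_0$, some $D$-bounded single-utility instance gives error $\Omega((D/n)^{1/4})$ with probability at least $0.9$.
\end{corollary}

Appendix~\ref{app:every} proves both results.

\subsection{Adaptive Steps and Learned Initializers}

A fixed-step update depends on the sample only through a selection and a sign. An adaptive step is a real number, and it can determine the whole sample.

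\begin{theorem}[No leaf-independent bound for the adaptive step]
\label{thm:adaptive}
For every $n\ge20/\eps^2$, there is a $2$-bounded instance with three internal nodes, $2^{O(n)}$ leaves, one linear utility, and $\HUC(f_0)\le\eps$ such that the following holds with probability at least $0.9$. Every adaptive-step run stops after one update, and $\HUC(\widehat f)\ge0.4$.
\end{theorem}

Thus no sample size depending only on $(\eps,\delta,D,\Nc)$ suffices for the adaptive step. By Eq.~\eqref{eq:upper}, the fixed step succeeds on these same instances once $n$ exceeds $\widetilde O(\eps^{-4})$.

The two-stage method of \citet[Algorithm~4]{FHT} first fits a softmax model with parameter $\theta\in\mathbb R^d$ on $S$. Their Assumption~H.3 permits any measurable fit with $\|\widehat\theta\|_\infty\le R_\theta$ and empirical log loss at most $D_0$, provided the logits are $L_\theta$-Lipschitz in $\theta$ in the sup norm. After a random perturbation of $\widehat\theta$, their Theorem~H.5 gives the rate $\widetilde O(\eps^{-4})$ when these constants and $\Nc$ are fixed.

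\begin{corollary}[The perturbation cannot be omitted]
\label{cor:perturb}
For every $n\ge20/\eps^2$, there are an instance with one linear utility and $\Nc\le3$, a model, and a fitting rule with $d=R_\theta=L_\theta=1$ and $D_0=2$, such that the two-stage method without perturbation returns $\HUC(\widehat f)\ge0.4$ with probability at least $0.9$.
\end{corollary}

The proofs are in Appendix~\ref{app:adaptive}.

\section{Related Work}

Iterative correction of audited violations was developed for multicalibration by \citet{HKRR} and applied to UC by \citet{Hegazy}. Upper bounds of order $\eps^{-4}$ under sample reuse appear in \citet{FI} and \citet{FHT}. \citet{YeLi} study overfitting and early stopping in multicalibration boosting, and \citet{Casacuberta} prove tight iteration bounds for a different multicalibration procedure. Information-theoretic lower bounds are known for multicalibration \citep{Collina} and calibrated multiaccuracy \citep{LNR}. They concern other criteria and hold for all learners. For scalar outcomes and a finite test family $\mathcal A$, \citet{NR} attain outcome indistinguishability with $\widetilde O(\log|\mathcal A|/\eps^2)$ samples. Our bounds measure the additional cost of one algorithm. We know of no earlier lower bound for HUC-Boost beyond the cost of estimating a mean.

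Overfitting by selecting on the signs of sampling noise is classical \citep{Freedman} and is a standard attack in adaptive data analysis \citep{Dwork,BlumHardt}. We use this attack in Theorems~\ref{thm:linear} and~\ref{thm:every}. Our contribution is to make HUC-Boost carry it out, in the first case through interval maximization for a fixed payoff vector. The closest analogues are lower bounds for full-batch gradient descent \citep{AKL,Livni24}, whose connection to adaptive analysis is studied by \citet{Livni22}, and for AdaBoost with an adversarial weak learner \citep{HLR}. In particular, \citet{Livni24} encodes a sample in one real number and interpolates an objective through the finitely many reachable states. Theorems~\ref{thm:every} and~\ref{thm:adaptive} borrow these ideas. In the latter, the utility is linear, so the softmax update itself must do the decoding.

\section{Conclusion and Limitations}

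The $D\eps^{-4}$ sample cost of fixed-step HUC-Boost is tight, and it already appears for one linear utility on five leaves. The guarantee does not extend to adaptive steps or to unperturbed learned initializers. A better general rate requires changing more than the selection rule.

These are worst-case results, and they do not cover selection of a checkpoint on independent validation data, which \citet{FHT} use in their real-data experiments. Theorem~\ref{thm:linear} uses exact interval maximization. The utilities in Theorem~\ref{thm:every} are artificial, and Theorem~\ref{thm:adaptive} needs exact arithmetic and exponentially many leaves. A logarithmic gap remains for small utility classes. It is also open whether some selection rule improves the quartic rate for a single linear utility on a fixed tree.

\appendix
\section*{Guide to the Appendices}
\begin{tabular}{@{}lp{0.8\textwidth}@{}}
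Appendix~\ref{app:poisson} & A standard comparison between multinomial and Poisson counts.\\
Appendix~\ref{app:linear} & The five-leaf construction and the proof of Theorem~\ref{thm:linear}.\\
Appendix~\ref{app:every} & A simulation lemma and the proofs of Theorem~\ref{thm:every} and Corollary~\ref{cor:tight}.\\
Appendix~\ref{app:adaptive} & The proofs of Theorem~\ref{thm:adaptive} and Corollary~\ref{cor:perturb}.
\end{tabular}

\medskip\noindent Notation introduced in an appendix is local to it.

\section{Comparison with Poisson Counts}
\label{app:poisson}

\begin{lemma}
\label{lem:poisson}
Let $n\ge2$, and consider the sample counts of finitely many disjoint events of total probability $\beta\le1/2$. Any event determined by these counts has at most twice the probability that it has under independent Poisson counts with the same means.
\end{lemma}

\begin{proof}
Add an independent count $R\sim\operatorname{Poi}(n(1-\beta))$ for the complement. Conditioning the total to equal $n$ gives the multinomial law. The likelihood ratio is therefore at most $\max_j\Pp(R=j)/\Pp(\operatorname{Poi}(n)=n)$. The maximum is attained at $j=\lfloor n(1-\beta)\rfloor\ge n/3$. By Stirling's bounds, it is at most $\Pp(\operatorname{Poi}(j)=j)\le(2\pi j)^{-1/2}$, and the denominator is at least $1/(e\sqrt n)$. The ratio is at most $e\sqrt{3/(2\pi)}<2$.
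\end{proof}

\section{Proof for the Five-Leaf Tree}
\label{app:linear}

We first fix a small absolute constant $\beta>0$, and then take $\eps_0$ small and $C$ large. Constants in $O(\cdot)$ are absolute and do not depend on $\beta$. Set
\begin{equation}
T:=\Bigl\lfloor\min\Bigl\{\frac D{24\eps^2},\frac{\beta n}{200\log n}\Bigr\}\Bigr\rfloor,
\qquad \nu:=\frac\beta{2T},\qquad\lambda:=n\nu,\qquad\eta:=\frac\eps{100}.
\label{eq:params}
\end{equation}
Since $n\ge C/\eps^2$, we have $T\ge1/\eps$, $\nu\le\beta\eps/2$, and $\lambda\ge100\log n$. Fix an irrational $\kappa\in[\lambda^{-1/2},\lambda^{-1/2}+\lambda^{-1}]$.

\subsection{Construction}

The first lemma finds the label bias that selection cancels exactly.

\begin{lemma}[Choice of the bias]
\label{lem:bias}
For all sufficiently large $\lambda$, there is $g\in[\frac14\lambda^{-1/2},\lambda^{-1/2}]$ with the following property. If $N^\pm$ are independent Poisson variables with means $\lambda(1\pm g)/2$, and $Z:=N^+-N^-$, $N:=N^++N^-$, then
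\[
\E[Z\,\one\{Z<\kappa N\}]=0,\qquad \Pp(Z<\kappa N)\ge0.4.
\]
\end{lemma}

\begin{proof}
Suppose $\lambda\to\infty$ and $g\sqrt\lambda\to t\in[1/4,1]$. Then $Z/\sqrt\lambda$ converges in law to $\mathcal N(t,1)$, and $\kappa N/\sqrt\lambda\to1$ in probability. The bound $\E Z^2=\lambda+g^2\lambda^2\le2\lambda$ gives uniform integrability. Hence, with $\Phi,\varphi$ the standard normal distribution function and density,
\[
\lambda^{-1/2}\,\E[Z\,\one\{Z<\kappa N\}]\to t\,\Phi(1-t)-\varphi(1-t),
\qquad\Pp(Z<\kappa N)\to\Phi(1-t)\ge\tfrac12.
\]
The first limit is negative at $t=1/4$, because $\varphi(3/4)>0.3$. It is positive at $t=1$, because $\varphi(0)<0.4$. For large $\lambda$, continuity in $g$ gives a zero. By compactness of $[1/4,1]$, the probability bound holds for large $\lambda$ throughout the range of $g$.
\end{proof}

Let $B\in\{\pm1\}$ be the payoff of $Y$. A positive prediction is specified by positive root probabilities $q=(q_o,q_a,q_w)$ and child means $m=(-1,m_a,m_w)$, where $m_a,m_w\in(-1,1)$ are arbitrary. If $Y$ lies below $v\in\{a,w\}$ and the score is $\mu$, the root contributes $m_v-\mu$ and $v$ contributes $B-m_v$.

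\paragraph{The head.}
The head is one input of mass $1-\beta$, whose label is uniform on the leaves of $a$. With $\sigma:=0.78\eps$, its initial prediction is
\[
m=(-1,0,-\sigma),\qquad q\propto(\eps^2,\,4e^{-D},\,1).
\]
After root steps totaling $A$, its score is $-r(A)$ and its root contribution is $r(A)$, where
\[
r(A):=\frac{\eps^2e^{-A}+\sigma e^{-\sigma A}}{\eps^2e^{-A}+4e^{-D}+e^{-\sigma A}}.
\]
The function $r$ decreases strictly to zero. We claim that, for $A\ge0$,
\begin{equation}
r(A)\le0.79\eps,\qquad|r'(A)|\le\eps,\qquad\text{and}\qquad r(A)\ge0.77\eps\ \text{ if }A\le D/(2\eps).
\label{eq:head}
\end{equation}
The first bound follows from $r(0)\le\sigma+\eps^2$. The child means lie in $[-1,0]$, so their variance is at most their mean absolute value $r(A)$, which gives the second. For the third, $r(A)\ge\sigma(1-4e^{-D+\sigma A})\ge\sigma(1-4e^{-6})$.

\paragraph{The spacing.}
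Let $\mathcal A$ be the smallest set containing $0$ and closed under $A\mapsto A+\eps/2$ and under all maps
\begin{equation}
A\mapsto A+\frac{4\{N_0\,r(A)+\eta(\kappa N-Z)\}}{N_0+9N/4}
\qquad(N_0\ge1,\ N\ge0,\ Z\text{ integers}).
\label{eq:steps}
\end{equation}
This set is countable. Choose $h\in[5\eps,6\eps]$ with no positive integer multiple in $\mathcal A$. Note that $2Th\le D/(2\eps)$.

\paragraph{Cells and walls.}
The remaining inputs form the \emph{tape}. Their labels lie below $w$. For $k=1,\dots,T$, the tape contains the following two objects, each of mass $\nu$. We prescribe an initial score $s$ and an initial root contribution $\xi$ for each input.
\begin{itemize}
\item \emph{Cell $k$} has two inputs of masses $\nu(1\pm g)/2$, with deterministic payoffs $B=\pm1$. Both have $s=-r_k$, where $r_k:=r((2k-1)h)$, and they have $\xi=\eta(\kappa-B)$.
\item \emph{Wall $k$} is one input with a random payoff of mean $-g$. It has $s=-r(2kh)$ and $\xi=-5\eta$.
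\end{itemize}
To realize these values, put $V_k:=\frac18+\frac k{16T}$ and
\[
m=(-1,\tfrac12,s+\xi),\quad
q=(\tfrac23V_k-\gamma,\ \tfrac43V_k+\gamma,\ 1-2V_k),\quad
\gamma:=\tfrac23\{s-(1-2V_k)(s+\xi)\}.
\]
Here $\gamma=O(\eps)$, so $q$ is positive. Direct substitution gives mean $s$ and variance $V_k+O(\eps)$. By Eqs.~\eqref{eq:tilt} and~\eqref{eq:head}, each tape input $x$ of index $k$ satisfies
\begin{equation}
-\eps<m_w\le-0.75\eps,\qquad\mu_x(\alpha)=s+\alpha V_k+O(\eps^2)\quad(0\le\alpha\le4\eps).
\label{eq:tape}
\end{equation}
In increasing order of initial score, the inputs are the head, cell $1$, wall $1$, cell $2$, wall $2$, and so on.

\paragraph{Properties of $f_0$.}
The realized label has predicted probability at least $e^{-D}$ at the head and at least $1/4$ on the tape. Thus the instance is $D$-bounded. All root contributions have magnitude at most $\eps$, and the population moments at $a$ vanish. At $w$, the payoff biases of cell $k$ and wall $k$ cancel, and an interval splits at most two such pairs. The moments there have magnitude at most $2\nu g+\beta\eps\le\eps$. Hence $\HUC(f_0)\le\eps$.

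\subsection{A Good Sample}

Let $N_k$ be the number of observations in cell $k$. Let $Z_k$ and $W_k$ be the sums of $B$ over the observations in cell $k$ and wall $k$. Call cell $k$ \emph{positive} if $Z_k<\kappa N_k$, that is, if its total initial root contribution is positive. A \emph{block} is a set of consecutive indices.

\begin{lemma}
\label{lem:good}
With probability at least $0.9$, all of the following hold.
\begin{enumerate}
\item[(G1)] Each of the $4T$ possible input--label pairs on the tape occurs between $\lambda/4$ and $\lambda$ times.
\item[(G2)] On every block, the sums of $Z_k+W_k$ and of $Z_k\one\{Z_k<\kappa N_k\}$ have magnitude at most $\eps n/10$.
\item[(G3)] At least $T/3$ cells are positive.
\item[(G4)] The sum of $B$ over the observations at the head has magnitude at most $\eps n/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Chebyshev's inequality, (G4) fails with probability at most $100/(\eps^2n)$. For the other events, Lemma~\ref{lem:poisson} lets us use independent Poisson counts at the cost of a factor two. Their means lie in $[0.45\lambda,0.55\lambda]$, so Chernoff bounds show that (G1) fails with probability at most $8Te^{-\lambda/23}\le8n^{-3}$.

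Each sequence in (G2) has independent terms of mean zero and variance at most $2\lambda$. For the second sequence, this uses Lemma~\ref{lem:bias}. By Kolmogorov's maximal inequality, some partial sum of a given sequence exceeds $\eps n/20$ in magnitude with probability at most $800\lambda T/(\eps n)^2=400\beta/(\eps^2n)$. A block sum is a difference of two partial sums.

Finally, Hoeffding's inequality and Lemma~\ref{lem:bias} show that (G3) fails with probability at most $e^{-T/120}$. The total failure probability is below $0.1$ for large $C$ and small $\eps_0$.
\end{proof}

From now on, assume (G1)--(G4). Every input is then observed. The tape holds at most $4T\lambda=2\beta n$ observations, and each cell or wall holds at most $2\lambda\le\beta\eps n$.

\subsection{The Trajectory}

Let $A$ be the total step applied to the head so far, and let $G_k:=[(2k-2)h,(2k-1)h)$ for $k\le T$. Call a cell \emph{ejected} once it has been updated.

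\begin{lemma}[Form of every update]
\label{lem:run}
In a greedy run with either step rule, every update is at the root and has $\alpha\in[\eps/2,4\eps]$. Its interval contains the head. It contains cell $k$ if $A\in G_k$ and cell $k$ is positive and not yet ejected. It contains no other input. Furthermore, the run does not stop while $A\le D/(2\eps)$, we always have $r(A)\ge0.74\eps$, and all ejected inputs have scores in $(-0.73\eps,0)$.
\end{lemma}

\begin{proof}
Assume inductively that all previous updates had the stated form. Since $4\eps<h$, the head has skipped no $G_k$. The ejected cells are therefore exactly the positive cells in an initial block of indices, and this block includes every $k$ with $(2k-1)h\le A$.

The child means have range $1$ at the head and $3/2$ in a cell. Thus each previous adaptive step has the form in Eq.~\eqref{eq:steps}. There $N_0\ge(1-2\beta)n$ is the count of the head, and $(N,Z)$ is $(N_k,Z_k)$ or $(0,0)$. In particular, $A\in\mathcal A$ under either step rule, so the head's score differs from every initial tape score.

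\paragraph{Step 1: the ejected cells lie above all other inputs.}
If an adaptive step ejected cell $k$, then it equals $4r_k+O(\eps^2)$. This follows from Eq.~\eqref{eq:steps}, $N_k\le\eps n$, $|r'|\le\eps$, and $h\le6\eps$. By Eq.~\eqref{eq:tape}, both inputs of an ejected cell $k$ have score $\zeta_k+O(\eps^2)$, where
\[
\zeta_k:=\begin{cases}-r_k+\eps V_k/2&\text{for the fixed step},\\-r_k(1-4V_k)&\text{for the adaptive step}.\end{cases}
\]
The sequence $r_k\in[0.77\eps,0.79\eps]$ decreases, and $V_k\in[\frac18,\frac3{16}]$ increases. In both cases,
\begin{equation}
-0.7275\eps\le\zeta_k\le-0.19\eps,\qquad\zeta_k-\zeta_j\ge\frac{\eps(k-j)}{32T}\quad(k>j).
\label{eq:zeta}
\end{equation}
Hence the ejected scores lie in $(-0.73\eps,0)$. By Eq.~\eqref{eq:tape}, each ejected input has a strictly negative root contribution, and every tape input has a root contribution of magnitude at most $\eps$. The tape therefore contributes at most $2\beta\eps$ in magnitude to any empirical root moment.

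If $A>0$, the last update began at some $A'\ge A-4\eps$ with $\tau<r(A')+2\beta\eps$. It follows that $r(A)\ge\tau-2\beta\eps-4\eps^2\ge0.74\eps$. This bound also holds at $A=0$. Thus the head and all unmoved tape inputs have scores below $-0.73\eps$.

\paragraph{Step 2: the lower nodes are not violated.}
For node $a$, this is (G4). At node $w$ the contribution is $B-m_w$, and the terms $m_w$ affect an empirical moment by at most $2\beta\eps$. Fix an interval $I$. The sum of $B$ over tape observations with current score in $I$ equals $\Sigma_1-\Sigma_2+\Sigma_3$, with the following terms.

The sum $\Sigma_1$ runs over all tape inputs with \emph{initial} score in $I$. These form a block of cell--wall pairs and at most two further cells or walls. By (G2), $|\Sigma_1|\le\eps n/10+2\beta\eps n$.

The sum $\Sigma_2$ runs over ejected inputs with initial score in $I$. These are the positive cells in a block, so $|\Sigma_2|\le\eps n/10$.

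The sum $\Sigma_3$ runs over ejected inputs with \emph{current} score in $I$. By Eq.~\eqref{eq:zeta}, the ejected cells with $\zeta_k\in I$ are again the positive cells in a block. Replacing the actual scores by $\zeta_k$ changes membership only when $\zeta_k$ is within $O(\eps^2)$ of an endpoint of $I$. This concerns $O(1+\eps T)=O(\eps T)$ cells, which hold $O(\eps T\lambda)=O(\beta\eps n)$ observations. Hence $|\Sigma_3|\le\eps n/10+O(\beta\eps n)$.

Every empirical moment at $w$ thus has magnitude at most $0.3\eps+O(\beta\eps)<\tau$.

\paragraph{Step 3: the maximizing interval at the root.}
By Step 1, a violated root interval contains the head and has moment in $(\tau,0.8\eps]$. If $A\le D/(2\eps)$, the head alone has moment at least $(1-2\beta)\,0.77\eps>\tau$, so the run continues. A maximizing interval extends from the head in each direction so as to maximize the total tape contribution.

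Below the head there are only walls and cells that are not positive. Each has a strictly negative total, since every input is observed and $\kappa$ is irrational. The interval therefore contains none of them.

Immediately above the head there is an unejected cell $k$ exactly when $A\in G_k$ and cell $k$ has not been ejected. Apart from this cell, the list above the head consists of walls, unejected cells each directly preceded by a wall, and finally the ejected inputs. By (G1), a wall has total at most $-5\eta\lambda/2$, whereas a cell has total at most $2\eta\lambda$. Each ejected input has a negative total. Every nonempty initial segment of this list therefore has a negative total. The interval contains no part of the list, and it contains the adjacent cell exactly when that cell is positive.

Finally, $\widehat\Lambda\in[(1-2\beta)/4,\,9/16]$, so the adaptive step lies in $[\eps/2,4\eps]$. This completes the induction.
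\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Each update increases $A$ by at least $\eps/2$. Since $r$ tends to zero and $r(A)\ge0.74\eps$ throughout, the run terminates. At termination $A>D/(2\eps)\ge2Th$, so all positive cells have been ejected. The interval $(-0.73\eps,1]$ selects exactly these cells.

On them, both $m_w$ and the score are negative, and each cell has population payoff mean $g$. By (G3), the moment of $B-m_w$ at node $w$ and the UC moment of $B-\mu$ are both at least
\[
\frac T3\,\nu g\ \ge\ \frac{\beta}{24\sqrt\lambda}\ =\ \frac1{24}\sqrt{\frac{2\beta T}n}.
\]
Substituting Eq.~\eqref{eq:params} proves the theorem.
\end{proof}

\begin{remark}[Number of updates]
Give the head mass one and run the population algorithm with tolerance $\tau$. Only the root is violated, and each step is $4r(A)\le4\eps$. By Eq.~\eqref{eq:head}, every run makes at least $D/(8\eps^2)$ updates. Thus the bound $\lceil2D/\tau^2\rceil$ from \citet[Theorem~3.5]{FHT} is also tight up to a constant for this linear utility.
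\end{remark}

\section{Proofs for Every Selection Rule}
\label{app:every}

\subsection{Simulating Sign Queries}

Let $\mathcal X$ be finite. A \emph{protocol with $N$ options} is a finite rooted $N$-ary tree whose vertices are called histories. Each nonterminal history $h$ carries nowhere-zero functions $\phi_{h,1},\dots,\phi_{h,N}:\mathcal X\to\mathbb R$. Each terminal history carries a function $\psi_h:\mathcal X\to[-1,1]$. Option $j$, which leads to history $hj$, is \emph{available} if $\Eh\phi_{h,j}>0$.

\begin{lemma}[Simulation]
\label{lem:simulate}
Fix a distribution on $\mathcal X$ and a protocol with an even number $N$ of options and depth at most $D/(4\eps^2)$. There are a $D$-bounded three-leaf instance with at most $N/2$ utilities and predictors $f_h$, with $f_0$ at the empty history, such that the following hold.
\begin{enumerate}
\item[(i)] At a nonterminal $h$, we have $\HUC(f_h)\le\eps$, and the permitted fixed-step updates lead exactly to the $f_{hj}$ with $j$ available.
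\item[(ii)] At a terminal $h$, we have $\HUC(f_h)=|\E\psi_h|$ and $\widehat{\HUC}(f_h)=|\Eh\psi_h|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the root have children $y_0$ and $w$, let $w$ have leaves $y_1,y_2$, and let $Y=y_2$ always. Describe a prediction $p$ by the log odds $\ell=(\ell_\rho,\ell_w)$ of the two branches toward $y_2$. If $\ell_\rho,\ell_w\le0$ and $|d_\rho|+|d_w|\le1$, then the values
\begin{equation}
u(p,y_0)=-d_\rho e^{\ell_\rho},\qquad u(p,y_1)=d_\rho-d_we^{\ell_w},\qquad u(p,y_2)=d_\rho+d_w
\label{eq:prescribe}
\end{equation}
lie in $[-1,1]$. They give score zero and contributions $d_\rho,d_w$ at the label $y_2$. By Eq.~\eqref{eq:update}, a positive fixed step at $v$ changes only $\ell_v$, according to
\begin{equation}
\ell_v\mapsto\ell_v+\tfrac\eps2\,d_v(1+e^{\ell_v}).
\label{eq:logit}
\end{equation}

Give the inputs distinct initial log odds in $[-D/3,-D/4]^2$. The initial loss is at most $2D/3+2\log2\le D$. Identify the options with the pairs $(u,v)$ formed by $N/2$ utilities and the two internal nodes. Process the pairs $(h,j)$, with $h$ nonterminal, one at a time in order of depth. For $j=(u,v)$, prescribe at $f_h(x)$ the contribution
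\[
d_{u,v}=\tau+\eta_{h,j}\,\phi_{h,j}(x),
\]
where $\eta_{h,j}>0$ is small enough that this lies in $(0,\eps)$. Define $f_{hj}(x)$ by Eq.~\eqref{eq:logit}. Each step increases one coordinate by at most $\eps^2$, so the log odds remain nonpositive at every history.

We can keep all predictions $f_h(x)$ distinct. Indeed, the log odds of $f_{hj}(x)$ are a nonconstant affine function of $\eta_{h,j}$. Their values at $\eta_{h,j}=0$ are distinct across $x$, because Eq.~\eqref{eq:logit} with $d_v=\tau$ is strictly increasing in $\ell_v$. Hence only finitely many values of $\eta_{h,j}$ make two new predictions coincide, or make a new prediction coincide with an earlier one. We avoid these values.

At a terminal history, prescribe $(d_\rho,d_w)=(\psi_h(x),0)$ for every utility. Equation~\eqref{eq:prescribe} now defines the utilities consistently on finitely many predictions. Set them to zero elsewhere.

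All scores are zero, so each interval selects all inputs or none. At a nonterminal history, the nonzero empirical moment of option $j$ is $\tau+\eta_{h,j}\Eh\phi_{h,j}\in(0,\eps)$. It is violated exactly when $j$ is available. The population moments also lie in $[0,\eps)$. This proves (i), and (ii) follows from the terminal prescription.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:every}}

Let $L:=\lfloor D/(8\eps^2)\rfloor$. In case (a), put $k:=1$ and $m:=\min\{L,n\}\ge100$. In case (b), put $m:=kL$. In both cases $\lambda:=n/m\ge1$. Let $X$ be uniform on $[m]\times\{\pm1\}$, and let $Z_i$ be the sum of the signs of the observations with first coordinate $i$. Under both sample counts and Poisson counts,
\begin{equation}
\E Z_i^2=\lambda,\qquad\E Z_i^4\le\lambda+3\lambda^2\le4\lambda^2.
\label{eq:moments}
\end{equation}
We construct a protocol with $2^k$ options.

\paragraph{Step 1: collect signs correlated with the sample.}
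Split $[m]$ into $m/k\le L$ sets $J$ of size $k$, and use one round for each. The options in that round are the vectors $s\in\{\pm1\}^J$, with
\[
\phi_s(i,b):=s_ib\,\one\{i\in J\}-\theta_s,\qquad
\theta_s:=\begin{cases}-s/(2n)&\text{in case (a)},\\k\sqrt\lambda/(33n)&\text{in case (b)}.\end{cases}
\]
These functions never vanish, because $0<|\theta_s|<1$.

In case (a), $\Eh\phi_s=s(Z_i+\frac12)/n$ for $J=\{i\}$. Exactly one option is available, and it satisfies $sZ_i=|Z_i|$. H\"older's inequality and Eq.~\eqref{eq:moments} give $\E|Z_i|\ge\sqrt\lambda/2$. Replacing one observation changes $\sum_i|Z_i|$ by at most $2$. By McDiarmid's inequality, this sum is at least $\sqrt{mn}/4$ with probability at least $1-e^{-m/32}\ge0.9$.

In case (b), the Paley--Zygmund inequality gives $\Pp(|Z_i|\ge\sqrt\lambda/2)\ge9/64>1/8$ under Poisson counts. Apply a Chernoff bound and Lemma~\ref{lem:poisson} to each $J$. With probability at least $1-2Le^{-k/64}\ge0.9$, every $J$ contains at least $k/16$ such indices. Then $\sum_{i\in J}|Z_i|\ge k\sqrt\lambda/32$, so each round has an available option. Every available option satisfies $\sum_{i\in J}s_iZ_i>k\sqrt\lambda/33$.

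Let $s\in\{\pm1\}^m$ collect the selected options, and put $g(i,b):=s_ib$. On the events above, whichever available options are selected,
\[
\E g=0,\qquad\Eh g\ge\tfrac1{33}\sqrt{m/n}.
\]

\paragraph{Step 2: locate the empirical mean.}
Maintain an interval $[t_-,t_+]$ containing $\Eh g$, initially $[-1,1]$. In each round, take an irrational $\theta$ in its middle third. Assign $g-\theta$ to half of the options and $\theta-g$ to the others. Since $\Eh g$ is rational, some option is available, and any available option identifies the side of $\theta$ containing $\Eh g$. After $\lceil\log_{3/2}(2/\eps)\rceil\le L$ rounds, $t_+-t_-\le\eps$.

\paragraph{Step 3: the final audit.}
End the protocol with $\psi:=(g-t_+)/2$. Its depth is at most $2L\le D/(4\eps^2)$, so Lemma~\ref{lem:simulate} applies and gives $\HUC(f_0)\le\eps$. On the event of Step 1, every run reaches a terminal history. There $|\Eh\psi|\le\eps/2<\tau$, so the run stops, and
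\[
\HUC(\widehat f)=|\E\psi|=\frac{t_+}2\ge\frac1{66}\sqrt{\frac mn}.
\]
Substituting $m$ proves both cases.\qed

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bounds follow from Eq.~\eqref{eq:upper}. For the first lower bound, use Theorem~\ref{thm:every}(a) with $n=\lfloor c^2D/(2\eps^4)\rfloor$. For the second, use part (b) with $k=\lfloor\log_2N\rfloor$ and $n=\lfloor c^2kD/(2\eps^4)\rfloor$. For small $\eps_0$ and large $C$, the hypotheses hold and the error exceeds $\eps$.

For the last claim, the depth-zero protocol with $\psi\equiv\tau$ gives an instance with error $\tau$. The larger of $\tau$ and $c\min\{1,\sqrt D/(\eps\sqrt n)\}$ is $\Omega((D/n)^{1/4})$.
\end{proof}

\section{Proofs for Adaptive Steps and Learned Initializers}
\label{app:adaptive}

We use a classical consequence of Rolle's theorem \citep[Part~V]{PS}. If $\alpha_1,\dots,\alpha_r$ are distinct reals and $P_1,\dots,P_r$ are real polynomials of degree at most one, not all zero, then $\sum_iP_i(b)e^{\alpha_ib}$ has at most $2r-1$ real zeros.

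\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $X$ be uniform on $\{1,\dots,10n\}$. Put $B(x):=(-1)^x$, $\sigma:=0.8\eps$, and $R(x):=\{1+(n+1)^{-x}\}^{1/2}$.

\paragraph{Step 1: a step size that encodes the sample.}
Define
\[
\alpha(S):=\frac{4\sigma}{\Eh[R(X)^2]}\in[2\sigma,4\sigma].
\]
The base-$(n+1)$ digits of $n(\Eh[R(X)^2]-1)$ are the counts of the inputs. Hence $\alpha(S)$ determines which inputs were observed. Let $\mathcal A$ consist of $0$ and all possible values of $\alpha(S)$, so that $|\mathcal A|\le2^{11n}$. Set $\chi_0(x):=0$. For $\alpha\in\mathcal A\setminus\{0\}$, set $\chi_\alpha(x):=1$ if $B(x)=1$ and $x$ is absent from the sample encoded by $\alpha$, and $\chi_\alpha(x):=0$ otherwise.

The root has $M:=2|\mathcal A|$ leaf children with distinct payoffs $b_1,\dots,b_M\in[-\frac12,\frac12]$, including both endpoints. It also has two internal children $w,w'$, each with two leaves of payoffs $\pm1$. The label of $x$ is the leaf of $w$ with payoff $B(x)$. The initial child means are $m_w=0$ and $m_{w'}(x)=R(x)-\frac12\in(\frac12,1)$. The means of the root's children thus have range $R(x)$.

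\paragraph{Step 2: root probabilities that decode the sample.}
Start with reference probabilities $\frac12$ on $w$, zero on $w'$, and $q_j^0>0$ on the $M$ leaves. Choose them so that the mean is $-\sigma$ and each of the payoffs $\pm\frac12$ has probability $\frac14+O(\eps)$. Let $\mu^0(\alpha)$ be the corresponding score in Eq.~\eqref{eq:tilt}. On $[0,4\sigma]$, its derivative is $\frac18+O(\eps)\in[\frac1{10},\frac15]$. Consequently,
\begin{equation}
|\mu^0(\alpha)|\le0.8\sigma<\tau\qquad(2\sigma\le\alpha\le4\sigma).
\label{eq:done}
\end{equation}

Fix $x$. We give $w'$ a small weight $\eta>0$, keep weight $\frac12$ on $w$, and seek leaf weights $q_j$ for which the score after each step $\alpha\in\mathcal A$ is
\[
t_\alpha:=\mu^0(\alpha)+\eta\,\chi_\alpha(x).
\]
By Eq.~\eqref{eq:tilt}, this is the system
\[
\sum_{j=1}^Mq_j(b_j-t_\alpha)e^{\alpha b_j}-\frac{t_\alpha}2+\eta\,\{m_{w'}(x)-t_\alpha\}\,e^{\alpha m_{w'}(x)}=0\qquad(\alpha\in\mathcal A).
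\]
It holds at $(q,\eta)=(q^0,0)$, where its Jacobian in $q$ has entries $(b_j-\mu^0(\alpha))e^{\alpha b_j}$. A linear dependence among the rows would give a sum $\sum_\alpha c_\alpha(b-\mu^0(\alpha))e^{\alpha b}$ with $2|\mathcal A|$ distinct zeros and some $c_\alpha\ne0$, which is impossible. The Jacobian therefore has full row rank.

By the implicit function theorem, for all small $\eta>0$ there is a solution $q$, and it tends to $q^0$ as $\eta\to0$. Choose one sufficiently small $\eta$ for all $x$, and normalize the weights to define $f_0(x)$. This prediction is positive. It gives the realized label a probability as close to $1/4$ as we wish, so the instance is $2$-bounded.

\paragraph{Step 3: the run.}
All initial scores equal $-\sigma$. The contributions are $\sigma$ at the root, $B(X)$ at $w$, and zero at $w'$. Hence $\HUC(f_0)=\sigma\le\eps$. By Chebyshev's inequality, $|\Eh B|\le\tau$ with probability at least $1-1/(n\tau^2)\ge0.9$.

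On this event only the root is violated, and every violated interval contains all inputs. We have $\widehat\Gamma=\sigma$ and $\widehat\Lambda=\Eh[R(X)^2]/4$, so the step is $\alpha=\alpha(S)$.

After the update, every observed input has score $\mu^0(\alpha)$. The only possible nonzero empirical moments are $-\mu^0(\alpha)$ and $\Eh B$. By Eq.~\eqref{eq:done}, the run stops. The interval $\{\mu^0(\alpha)+\eta\}$ selects exactly the unobserved inputs with $B(x)=1$. Its population moment at $w$ is their mass, which is at least $(5n-n)/(10n)=0.4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perturb}]
Use the same instance. Let $m(x,y)$ be the mean, under $f_0(x)$, of the root child containing $y$. Take the logits $\log f_0(x)_y+\theta\,m(x,y)$ and the fit $\widehat\theta:=\alpha(S)$. The logits are $1$-Lipschitz in $\theta$, and $|\widehat\theta|\le4\sigma\le1$. The realized label has probability at least $e^{-4\sigma}f_0(X)_Y\ge e^{-2}$ under the fitted model.

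The fitted predictor equals the predictor after the update in Step 3. On the event $|\Eh B|\le\tau$, the second stage therefore makes no update and returns a predictor with HUC at least $0.4$.
\end{proof}

\end{document}
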